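\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Enter}{\textsc{Enter()}}
\newcommand{\Exit}{\textsc{Exit()}}
\newcommand{\Recover}{\textsc{Recover()}}
\newcommand{\st}{\mathit{st}}

\title{A Short Proof of the Tight RMR Lower Bound\\ for Recoverable Mutual Exclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Chan and Woelfel: every deterministic deadlock-free $n$-process algorithm for recoverable mutual exclusion (RME) that uses only read, write, fetch-and-store, fetch-and-increment, and compare-and-swap operations has worst-case RMR complexity $\Omega(\log n/\log\log n)$, in both the CC and the DSM model, when processes may crash individually. As in the original result, objects may be of unbounded size, critical section re-entry is not needed, and each process crashes at most once.

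The main simplification is to look ahead along the solo run of each process and to count only operations other than reads. The proof then never tracks a cache, and one argument with three invariants covers both models.
\end{abstract}

\section{Introduction}

In the \emph{recoverable} mutual exclusion problem of Golab and Ramaraju \cite{GR19}, a process may crash and lose its local state, while shared memory survives. The cost of an algorithm is the worst-case number of remote memory references (RMRs) in a passage. Without crashes, the optimal cost of deterministic algorithms is $\Theta(\log n)$ with registers and compare-and-swap \cite{YA95,AHW08}, and it drops to $O(1)$ once fetch-and-store is added \cite{MS91}. With crashes, the algorithms of Golab and Hendler \cite{GH17} (CC model) and of Jayanti, Jayanti, and Joshi \cite{JJJ19} (CC and DSM model) use fetch-and-store to achieve $O(\log n/\log\log n)$. Chan and Woelfel \cite{CW21} showed that this is optimal.

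\begin{theorem}[Chan and Woelfel]\label{thm:main}
In the CC model and in the DSM model with individual process crashes, every deterministic deadlock-free $n$-process RME algorithm whose objects support only read, write, fetch-and-store, fetch-and-increment, and compare-and-swap has RMR complexity $\Omega(\log n/\log\log n)$.
\end{theorem}

We give a new proof of this theorem, in the following explicit form. If no passage of such an algorithm incurs more than $r\ge 1$ RMRs, then
\begin{equation}\label{eq:main}
  n<\bigl(8(4r+1)^2\bigr)^{r+1}.
\end{equation}
The proof uses only executions in which each process has at most one super-passage and at most one crash. It places no limit on the size of objects, and does not use critical section re-entry.

The outline of the argument comes from earlier work. Yang and Anderson \cite{YA94} built executions in rounds, using independent sets in a conflict graph to keep processes unaware of each other. Anderson and Kim \cite{AK02} added the treatment of heavily contended objects, in which a few processes are allowed to finish. From Chan and Woelfel \cite{CW21} we take the idea of keeping one execution for each subset of the active processes. We also take their central idea: a step can be hidden among the steps of other processes, provided that these then crash and forget what they saw. The ways of hiding a step in Lemma~\ref{lem:hide} are adapted from theirs. Later, Chan, Giakkoupis, and Woelfel \cite{CGW23} developed process hiding into a lower bound of $\Omega(\min\{\log_w n,\log n/\log\log n\})$ for arbitrary operations on $w$-bit objects. That bound deteriorates as $w$ grows, so it does not imply Theorem~\ref{thm:main}.

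The proof in \cite{CW21} maintains ten invariants, some specific to the CC or the DSM model, through some twenty lemmas. Ours has three invariants and four lemmas. The savings come from three changes.
\begin{itemize}
\item At the start of a round we examine the \emph{entire} solo run of each process up to the critical section, and not just its next RMR. One independent set then removes the conflicts along these runs, and all reads can be executed without being counted. We count only remote non-read operations, which are RMRs whatever the caches contain.
\item Each active process has a \emph{territory}, a set of objects outside of which it has left no trace. This one notion replaces the records of who owns an object, who has accessed it, and who accessed it last.
\item A priority rule selects a single process that can hide any other member of its group. Processes therefore need not be sorted by the type of their operation.
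\end{itemize}

\section{Preliminaries}

We work in the model of \cite{CW21}. There are $n$ asynchronous deterministic processes, which communicate through shared objects with arbitrary domains. On an object with value $x$, a process can atomically apply the following operations:
\begin{itemize}[itemsep=0pt]
\item \texttt{read()} returns $x$, and \texttt{write($y$)} stores $y$;
\item \texttt{FAS($y$)} stores $y$ and returns $x$;
\item \texttt{CAS($y,z$)} stores $z$ if $x=y$, and reports whether $x=y$;
\item \texttt{FAI()} returns $x$, and stores $x+1$ if $x$ is an integer.
\end{itemize}
A \emph{step} is one such operation, a local step, or a crash. Calls and returns of methods are local steps. The local state of a process determines its next non-crash step, which it is said to be \emph{poised} to take.

A process leaves the \emph{remainder section} by calling \Enter. It is in the \emph{critical section} from the return of that call until it calls \Exit, and when \Exit{} returns it is back in the remainder section. This cycle is a \emph{super-passage}. A process may crash at any point of a super-passage. The crash leaves all objects unchanged and puts the process into a fixed state, depending only on its ID, in which it runs \Recover{} to resume the super-passage.

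\emph{Mutual exclusion} means that at most one process is in the critical section at any time. \emph{Deadlock-freedom} means that, if there are finitely many crashes and all processes outside the remainder section keep taking steps, then some pending \Enter{} or \Exit{} call eventually finishes. We use it in the following form.
\begin{itemize}
\item[(P)] Every finite execution has a finite crash-free extension, in which no new super-passage begins, and after which all processes are in the remainder section.
\end{itemize}
To obtain (P), schedule the processes outside the remainder section in round-robin order. Only finitely many calls remain to be finished, and as long as some remain, one of them eventually finishes.

In the \emph{DSM model}, each object lies in the memory segment of one process, and an access by any other process incurs an RMR. In the \emph{CC model}, caches are initially empty, a read creates a cached copy of the object, and any other operation invalidates all copies. Every operation incurs an RMR, except for a read by a process that holds a valid copy. Caches affect the cost of operations but not their responses.

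A \emph{passage} starts when a process leaves the remainder section or begins to recover, and lasts until it next crashes or returns to the remainder section. Thus RMRs incurred during recovery are counted, as they are in \cite{GR19} and in the proof of \cite{CW21}. The \emph{RMR complexity} of an algorithm is the largest number of RMRs incurred in any passage.

\section{The RME Lower Bound Proof}

Fix one of the two models and an algorithm as in Theorem~\ref{thm:main}. Let $r\ge1$ be an integer such that no passage incurs more than $r$ RMRs. (If there is no such integer, there is nothing to prove.) Put
\[
  s=2r \qquad\text{and}\qquad k=2s+1 .
\]

\paragraph{Definitions:}
In the DSM model, an object is \emph{local} to $p$ if it lies in $p$'s segment. In the CC model, no object is local to any process. An object that is not local to $p$ is \emph{remote} to $p$. An \emph{update} is any operation other than a read, whether or not it changes the value. An execution is \emph{one-shot} if each process begins at most one super-passage and crashes at most once.

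We need only two facts about RMRs, and both hold in either model.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} Every update of a remote object incurs an RMR.
\item\label{R2} In a one-shot execution, each process accesses at most $s$ distinct remote objects.
\end{enumerate}
Fact \ref{R2} holds because the first access by a process to a remote object incurs an RMR, and the process has at most two passages.

\subsection{Overview of the Proof}

We maintain a set of \emph{active} processes, any subset of which can be present in an execution while all other processes are in the remainder section. The presence of an active process affects only the objects in its territory. In each round, every process that stays active applies one more remote update, and the set shrinks by a factor of $O(k^2)$.

A round begins with a setup phase. The solo run of a process to the critical section meets at most $s$ foreign territories, so we can keep a $1/k$ fraction of the processes whose runs avoid each other's territories. By mutual exclusion, all but one of them must update an object outside their own territory on the way. We stop each of them just before its first such update.

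If these updates are spread over many objects, we keep one process per object and add the object to its territory. Otherwise we form groups of $k$ processes that are poised to update the same object. In each group one \emph{helper} applies its update, crashes, and completes its super-passage. While recovering, the helpers visit too few territories to meet all other members of more than half of the groups. In each remaining group we pick a member they have not met, and hide its update next to, or in place of, the update of the helper.

\subsection{Proof Details}

\paragraph{Invariants:}
Let $i\ge0$. A set $A$ of processes is \emph{$i$-good} if there exist
\begin{itemize}[itemsep=0pt]
\item pairwise disjoint sets of objects $T_p$, $p\in A$, called \emph{territories}, where $T_p$ contains all objects local to $p$;
\item a local state $\st_p$ for each $p\in A$; and
\item two maps $u$ and $v$ that assign a value to each object,
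\end{itemize}
with the following property. For every $S\subseteq A$, writing $T_S=\bigcup_{p\in S}T_p$, there is a finite one-shot execution $E_S$ at the end of which:
\begin{enumerate}[label=(I\arabic*)]
\item\label{I1} Every process not in $S$ is in the remainder section.
\item\label{I2} Every $p\in S$ is in state $\st_p$, has a pending \Enter{} call, has never crashed, and has applied at least $i$ updates to remote objects.
\item\label{I3} Every object $R\in T_S$ has value $v(R)$, and every other object $R$ has value $u(R)$.
\end{enumerate}
We call these data a \emph{witness} for $A$. A witness for $A$ restricts to a witness for any subset of $A$. Note also that every object outside $T_p$ is remote to $p$.

\paragraph{Base Case:}
The set of all $n$ processes is $0$-good. Let $T_p$ consist of the objects local to $p$, let $u=v$ give the initial values, and let $E_S$ consist of one \Enter{} call by each process in $S$.

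\paragraph{Setup Phase:}
We first bring the active processes to their next remote update.

\begin{lemma}\label{lem:setup}
Every $i$-good set $A$ has an $i$-good subset $B$ with $|B|\ge |A|/k-1$, and with a witness in which each $p\in B$, in state $\st_p$, is poised to update an object outside $T_B$.
\end{lemma}

\begin{proof}
For $p\in A$, let $\lambda_p$ be the sequence of steps that $p$ takes when it runs alone after $E_{\{p\}}$ until it enters the critical section. This sequence is finite by \ref{I1} and (P). Draw an arc from $p$ to $q\in A\setminus\{p\}$ if $\lambda_p$ accesses an object in $T_q$. Territories are disjoint and such an object is remote to $p$, so by \ref{R2} at most $s$ arcs leave $p$. Ignoring directions, every nonempty induced subgraph therefore has a vertex with at most $2s$ neighbors. By repeatedly selecting such a vertex and deleting it together with its neighbors, we obtain an independent set $I$ with $|I|\ge|A|/k$.

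For $p\in I$, let $\pi_p$ be the longest prefix of $\lambda_p$ that updates no object outside $T_p$. Given $S\subseteq I$, append the sequences $\pi_p$, $p\in S$, to $E_S$, one after another. We claim that each $p\in S$ receives the same responses as it does after $E_{\{p\}}$. Since $I$ is independent, $\pi_p$ accesses only two kinds of objects:
\begin{itemize}[itemsep=0pt]
\item Objects in $T_p$. These have the values given by $v$ after both $E_S$ and $E_{\{p\}}$, and no $\pi_q$ with $q\ne p$ accesses them.
\item Objects outside $T_I$. These have the values given by $u$ after both $E_S$ and $E_{\{p\}}$, and no $\pi_q$ updates them.
\end{itemize}
The claim follows. So the new state of $p$ and the new values in $T_p$ do not depend on $S$, and no object outside $T_S$ changes.

If $\pi_p=\lambda_p$ and $\pi_q=\lambda_q$ for distinct $p,q\in I$, then the extension of $E_{\{p,q\}}$ violates mutual exclusion. Hence $B=\{p\in I:\pi_p\ne\lambda_p\}$ has at least $|I|-1$ members. After $\pi_p$, each $p\in B$ still has a pending \Enter{} call. It is poised to update an object outside $T_p$, and by independence this object is outside $T_B$. The extended executions, with the new states and the new values of $v$, form the required witness.
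\end{proof}

\paragraph{Decision Phase:}
Fix $B$ and its witness as in Lemma~\ref{lem:setup}. The \emph{target} of $p\in B$ is the object that $p$ is poised to update. Every target $R$ lies outside $T_B$. It is therefore remote to all processes in $B$, and it has value $u(R)$ at the end of $E_S$ for every $S\subseteq B$. We distinguish two cases by the number of targets.

\paragraph{Low Contention Phase:}
When there are many targets, the territories can absorb them.

\begin{lemma}\label{lem:low}
If there are at least $|B|/(2k)$ distinct targets, then there is an $(i+1)$-good set of size at least $|B|/(2k)$.
\end{lemma}

\begin{proof}
Let $A'\subseteq B$ contain exactly one process for each target. For $S\subseteq A'$, extend $E_S$ by one step of each $p\in S$. This step is a remote update, and it finds the target $R$ of $p$ with value $u(R)$. So the new state of $p$ and the new value of $R$ do not depend on $S$. Add $R$ to $T_p$, and redefine $\st_p$ and $v(R)$ to be this state and this value. The territories of $A'$ remain disjoint, and \ref{I1}--\ref{I3} hold with $i+1$ in place of $i$.
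\end{proof}

\paragraph{High Contention Phase:}
The next lemma is the only one that depends on which updates are available. In its statement, a sequence of processes stands for one step by each of them, in that order.

\begin{lemma}\label{lem:hide}
Let $G$ be a nonempty set of processes that are poised to update the same object $R$, and suppose that $R$ has value $x$. Then there is a process $h\in G$ such that, for every $p\in G\setminus\{h\}$, one of the sequences $ph$, $hp$, and $p$ leaves $R$ with the same value as the single step $h$.
\end{lemma}

\begin{proof}
If some process is poised to apply a write or a FAS, let $h$ be that process. Then $ph$ works for every $p$.

Otherwise all operations are FAI or CAS. Call an operation \emph{effective} if it changes the value $x$. Let $h$ be a process with an effective FAI if there is one, failing that a process with an effective CAS, and failing that any process. Consider $p\ne h$. If the operation of $p$ is not effective, then $ph$ works. If it is an effective FAI, then so is that of $h$, and $p$ alone works. If it is an effective CAS, then it expects the value $x$, and the operation of $h$ is effective too. So the CAS fails after the step of $h$, and $hp$ works.
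\end{proof}

\begin{lemma}\label{lem:high}
If there are fewer than $|B|/(2k)$ distinct targets, then there is an $(i+1)$-good set of size at least $|B|/(4k)$.
\end{lemma}

\begin{proof}
Form as many disjoint groups $G_1,\dots,G_g\subseteq B$ as possible, where each $G_j$ consists of exactly $k$ processes with a common target $R_j$. (Different groups may have the same target.) Fewer than $k$ processes per target are left over, which is fewer than $|B|/2$ in total. Hence $g\ge|B|/(2k)$.

\emph{The helpers.}
Let $u_0=u$. For $j=1,\dots,g$, let $h_j\in G_j$ be the process given by Lemma~\ref{lem:hide} for the value $u_{j-1}(R_j)$, and obtain $u_j$ from $u_{j-1}$ by applying the update of $h_j$ to $R_j$. Let $H=\{h_1,\dots,h_g\}$ be the set of these \emph{helpers}.

Let $F$ be the execution $E_H$, followed by the steps $h_1\cdots h_g$, followed by one crash of each helper. By \ref{I1} and (P), $F$ can be continued by a finite crash-free sequence $\rho$ of steps by helpers, which returns all of them to the remainder section. By \ref{I2}, the execution $F\rho$ is one-shot. Let $u'$ give the values of the objects at its end.

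\emph{The survivors.}
Call $p\in B\setminus H$ \emph{exposed} if $\rho$ accesses an object in $T_p$. Such an object is remote to every helper, so by \ref{R2} at most $sg$ processes are exposed. Each group has $k-1=2s$ members other than its helper, so there are at most $g/2$ groups in which all of these are exposed. From every other group $G_j$ choose a process $p_j\ne h_j$ that is not exposed. Let $A'$ be the set of chosen processes. Then $|A'|\ge g/2\ge|B|/(4k)$.

\emph{The witness.}
Fix $S\subseteq A'$. If $S$ contains a member $p_j$ of $G_j$, let $\beta_j$ be the sequence that Lemma~\ref{lem:hide} provides for $p_j$, chosen once and independently of $S$. Otherwise let $\beta_j=h_j$. Let $F_S$ be the execution $E_{H\cup S}$, followed by $\beta_1\cdots\beta_g$, followed by one crash of each helper. In particular, $F_\emptyset=F$.

The groups are disjoint, so every process $q$ in $\beta_j$ is still in state $\st_q$ when $\beta_j$ begins. Thus $\beta_j$ accesses only $R_j\notin T_B$, and it takes the value $u_{j-1}(R_j)$ to $u_j(R_j)$. By \ref{I3} and induction on $j$, the values after $\beta_j$ are given by $v$ on $T_{H\cup S}$ and by $u_j$ elsewhere. This has two consequences.

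First, if $p_j\in S$, then $\beta_j$ starts with $R_j$ holding $u_{j-1}(R_j)$. So the state $\st'_{p_j}$ that $p_j$ reaches does not depend on $S$.

Second, $F_S$ and $F$ end with the same values in all objects outside $T_S$. They also end with the helpers in the same states, because each helper has just crashed during its \Enter{} call. This holds even for a helper that took no step in its $\beta_j$. No process in $S$ is exposed, so $\rho$ accesses no object in $T_S$. Hence $\rho$ can be appended to $F_S$, and all its steps receive the same responses as after $F$.

The execution $F_S\rho$ is one-shot. At its end, every process not in $S$ is in the remainder section. Every $p\in S$ is in state $\st'_p$ and has taken exactly one step since $E_{H\cup S}$, namely a remote update. The values are given by $v$ on $T_S$ and by $u'$ elsewhere. So the executions $F_S\rho$, the territories $T_p$, the states $\st'_p$, and the maps $u'$ and $v$ witness that $A'$ is $(i+1)$-good.
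\end{proof}

\paragraph{Analysis:}
Let $c=8k^2=8(4r+1)^2$, and let $A$ be an $i$-good set with $|A|\ge c$. Lemma~\ref{lem:setup} gives a set $B$ with $|B|\ge|A|/k-1\ge|A|/(2k)$. Then Lemma~\ref{lem:low} or Lemma~\ref{lem:high} gives an $(i+1)$-good set of size at least $|B|/(4k)\ge|A|/c$.

Suppose that $n\ge c^{r+1}$. Starting from the base case, we obtain an $i$-good set of size at least $c^{r+1-i}$ for each $i=0,\dots,r+1$. In particular, some process $p$ belongs to an $(r+1)$-good set. By \ref{I2} and \ref{R1}, $p$ incurs at least $r+1$ RMRs in a single passage of $E_{\{p\}}$, contrary to the choice of $r$.

Hence $n<c^{r+1}$, which is \eqref{eq:main}. Either $r>\log n$, or $\log c=O(\log\log n)$ and
\[
  r+1>\frac{\log n}{\log c}=\Omega\!\left(\frac{\log n}{\log\log n}\right).
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Conclusion}

We have reproved the lower bound of Chan and Woelfel by one argument for both memory models. The RMR bound entered only through \ref{R2} and in the final contradiction, so the same proof gives a trade-off for the algorithms of Theorem~\ref{thm:main}. Let $s\ge1$ and $t\ge0$ be integers, and suppose that each process accesses at most $s$ distinct remote objects in every one-shot execution. If $n\ge(8(2s+1)^2)^t$, then some process can be made to apply $t$ remote updates in one \Enter{} call without crashing. For polylogarithmic $s$, the $\Omega(\log n/\log\log n)$ bound therefore holds even if reads are free.

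The choice of update operations matters only in Lemma~\ref{lem:hide}. That lemma fails for fetch-and-add, where distinct powers of two as addends reveal exactly which processes took a step. Some such failure is unavoidable, since Katzan and Morrison \cite{KM20} achieve $O(\log_w n)$ RMRs with $w$-bit fetch-and-add objects.

\end{document}
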